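# Lean and Repay: The Price of Lower Priorities in Lexicographic Linear Bandits with Curved Arm Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Known $\widetilde O(d\sqrt T)$ regret bounds for lexicographic linear bandits require a finite trade-off parameter $\lambda$. On a ball or an ellipsoid, this parameter is infinite unless all $m$ objectives are parallel. We ask what the lower-priority objectives cost in that case. We assume smooth, positively curved arm sets that contain a ball around the origin, and a first objective whose vector is bounded away from zero. The high-probability regret of an instance is then determined, up to one logarithmic factor, by a convex program in the objectives alone. One algorithm attains this value even when the arm sets change adversarially. For $T\gtrsim d^2$, a local minimax lower bound matches it on every fixed curved set. The local rate is $\sqrt T$ when some direction orthogonal to the first objective improves all objectives not parallel to it, and $T^{2/3}$ otherwise. For $\alpha d$ independent Gaussian objectives, large $d$ and $T\gtrsim d^2$, the optimal regret is $\widetilde\Theta(d\sqrt T)$ if $\alpha<2$ and $\widetilde\Theta(d\sqrt T+d^{1/3}T^{2/3})$ if $\alpha>2$.

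## Introduction

In multiobjective stochastic linear bandits (MOSLB), an agent sees an arm set $\mathcal D_t\subset\mathbb R^d$ in each round $t\in[T]$ and plays an arm $x_t\in\mathcal D_t$. It observes $m$ rewards
$$y_t^i=\langle\theta^i,x_t\rangle+\zeta_t^i,\qquad i\in[m].$$
The vectors $\theta^i$ are unknown. Given the past, $\mathcal D_t$ and $x_t$, each noise $\zeta_t^i$ is centered and 1-sub-Gaussian. The objectives are ranked by index, and $x_t^*$ denotes the lexicographically optimal arm of $\mathcal D_t$. Throughout, $d,m\ge2$.

Xue et al. (2025a) introduced this problem. They observed that the priority-based regret of Hüyük and Tekin (2021) can be vacuous with infinitely many arms, since the agent may approach the optimum of the first objective without ever attaining it. They therefore used the general regret
$$R^i(T)=\sum_{t=1}^T\langle\theta^i,x_t^*-x_t\rangle,\qquad i\in[m].\tag{1}$$
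We write $R(T)=\max_iR^i(T)$. Their algorithm MTLO guarantees $R^i(T)=\widetilde O((1+\lambda+\dots+\lambda^{i-1})d\sqrt T)$ with high probability, provided that
$$\langle\theta^i,x-x_t^*\rangle\le\lambda\max_{j<i}\langle\theta^j,x_t^*-x\rangle\quad\text{for all }x\in\mathcal D_t,\ i\ge2.\tag{2}$$

The standard example of an optimum that is approached but never attained is the unit ball, and there (2) fails. A step of length $s$ along the sphere loses order $s^2$ in the first objective, but it can gain order $s$ in the second. So the arm sets that most clearly call for the metric (1) lie outside the known guarantees for it. This leads to our question:

*On a curved arm set, which lower-priority objectives can be served at the single-objective rate $d\sqrt T$, and how many of them?*

We answer it for curved arm sets and a first objective bounded away from zero (Assumption 1). The answer depends only on the components $g^i$ of the vectors $\theta^i$ orthogonal to $\theta^1$.

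1. **Every instance.** We define a number $\Psi_T(g)$ by a convex program. A single algorithm has $R(T)=O(\Psi_T(g)\log(mdT/\delta))$ with probability $1-\delta$, on any adaptively chosen sequence of curved sets (Theorem 1). For $T\gtrsim d^2$, every algorithm has $R(T)=\Omega(\Psi_T(g))$ in a shrinking neighborhood of the instance, on every fixed curved set (Theorem 2).
2. **Two rates.** The local rate is $\sqrt T$ if the nonzero $g^i$ lie in an open half-space, and $T^{2/3}$ if they do not. For $T\gtrsim d^2$, the worst-case regret is $\widetilde\Theta(d\sqrt T)$ when $m=2$ and $\widetilde\Theta(d\sqrt T+\min\{m,d\}^{1/3}T^{2/3})$ when $m\ge3$ (Corollary 1). Nothing grows exponentially with $m$.
3. **A capacity of $2d$ objectives.** For Gaussian objectives in high dimension, the rate $d\sqrt T$ is attainable with $(2-\varepsilon)d$ objectives. With $(2+\varepsilon)d$ objectives, regret of order $d^{1/3}T^{2/3}$ is unavoidable (Theorem 3).

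To our knowledge, these are the first tight bounds for the general regret on curved arm sets. The algorithm uses the fact that (1) is signed. It *leans* toward the lower objectives to cover its estimation error, and it *repays* in later rounds the error made in earlier ones.

## Related Work

We write $\mathbb B$ for the Euclidean unit ball, $P_u$ for the orthogonal projection onto $u^\perp$, and $A^+$ for the pseudoinverse. For $A\succ0$, let $\|b\|_A=\sqrt{b^\top Ab}$.

### Stochastic Bandits

The minimax regret of single-objective linear bandits is $\widetilde\Theta(d\sqrt T)$ (Dani, Hayes, and Kakade 2008; Abbasi-Yadkori, Pál, and Szepesvári 2011). Rusmevichientong and Tsitsiklis (2010) showed that alternating exploration with greedy play attains this rate on strongly convex arm sets, and they proved a lower bound with a Gaussian prior. We build on both ideas. Zhang, Hadiji, and Combes (2025) obtained locally minimax bounds on ellipsoids, and Theorem 2 is local in a similar sense.

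Low regret limits the precision of estimation. Simchi-Levi and Wang (2023) established an inverse-square-root law between the two for finitely many arms. Ma, Cai, and Wei (2026) proved such a law for confidence intervals in linear bandits on the ball. This law underlies our exponent $2/3$. In our problem, however, only one sign of each error is harmful, and the agent may bias its play. We determine how much of the estimation cost remains.

Describing an instance by an experimental design program follows Lattimore and Szepesvári (2017) and Fiez et al. (2019). Leaning is related to the constraint tightening of Mahdavi, Jin, and Yang (2012).

### Multiobjective Bandits

Tekin and Turgay (2018) and Hüyük and Tekin (2021) studied prioritized objectives with finitely many arms. Condition (2) is used for linear bandits (Xue et al. 2025a), for best arm identification (Xue et al. 2025c), and for low-rank matrix bandits (Xue et al. 2026). For Lipschitz bandits, Xue et al. (2025b) proved a matching lower bound in terms of the trade-off parameter. For $m=2$ they also removed the need to know it, although their bound still grows with it. None of these results gives a finite bound for the lower objectives when $\lambda=\infty$ and the arm set is a ball.

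The half-space condition above is the existence of a common ascent direction, familiar from multiobjective optimization (Fliege and Svaiter 2000; Désidéri 2012). The constant $2$ in Theorem 3 is the perceptron capacity of Wendel (1962) and Cover (1965).

## Algorithms

Fix a known constant $L\ge2$. A compact convex set $\mathcal D$ is **$L$-curved** if $L^{-1}\mathbb B\subseteq\mathcal D\subseteq\mathbb B$, its support function $h(u)=\max_{x\in\mathcal D}\langle u,x\rangle$ is $C^3$ away from the origin, and every unit vector $u$ satisfies
$$L^{-1}P_u\preceq\nabla^2h(u)\preceq LP_u,\qquad\|\nabla^3h(u)\|\le L.$$
The last norm is the operator norm of a trilinear form. The unit ball is 2-curved in every dimension. A centered ellipsoid with semi-axes in $[a,1]$ is $L$-curved for an $L$ depending only on $a$.

**Assumption 1.** (i) $\|\theta^1\|\ge1/L$, and $\|\theta^i\|\le L$ for all $i$. (ii) Every $\mathcal D_t$ is $L$-curved, with support function $h_t$. The set $\mathcal D_t$ may depend on the past and on the vectors $\theta^i$.

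Unless stated otherwise, $C$ and $O(\cdot)$ stand for constants that depend only on $L$. For $u\ne0$, the unique maximizer of $\langle u,\cdot\rangle$ on $\mathcal D_t$ is $\nabla h_t(u)$. Hence $x_t^*=\nabla h_t(\theta^1)$. We set
$$g^i=P_{\theta^1}\theta^i,\qquad g=(g^1,\dots,g^m),$$
so that $g^1=0$.

**Proposition 1.** *Under Assumption 1, if some $g^i\ne0$, then no finite $\lambda$ satisfies (2).*

### Warm-up: Leaning on the Disc

This subsection is informal. Let the arm set be the unit disc and let $\theta^2$ be orthogonal to $\theta^1$. Exploring for $B$ rounds locates $x^*$ up to an angle of about $B^{-1/2}$. Committing to the estimate then costs $T/B$ in the first objective and $\pm T/\sqrt B$ in the second. With the usual choice $B=\sqrt T$, the second objective can lose $T^{3/4}$.

Now shift the committed arm toward $\theta^2$ by a few multiples of $B^{-1/2}$. The first objective still loses only about $T/B$, and the error in the second now has the harmless sign. Both regrets are at most about $\sqrt T$.

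If there is a third objective $\theta^3=-\theta^2$, no shift helps both. The agent must balance $B$ against $T/\sqrt B$, which gives $T^{2/3}$.

### Main Algorithm: LAR

**Complexity of an instance.** In general, the agent chooses an exploration design $\Sigma$ and a shift $z$. We call a number $B\ge d\sqrt T$ *feasible* for $g$ if some $\Sigma\succ0$ and $z\in\mathbb R^d$ satisfy
$$\operatorname{tr}\Sigma\le B,\qquad\|z\|^2\le\frac BT,\qquad\|g^i\|_{\Sigma^{-1}}\le\langle g^i,z\rangle+\frac BT\quad\text{for all }i.\tag{3}$$
The first two constraints pay for exploring and for leaning. The third requires the lean to cover the standard error of each objective, up to $B/T$ per round. The constraints are jointly convex in $(B,\Sigma,z)$. Define
$$\Psi_T(g)=\inf\{B:\ B\text{ is feasible for }g\}.$$

**Probing.** Algorithm 1 carries out a design in at most $\operatorname{tr}\Sigma+d$ rounds. Its arms belong to every $L$-curved set.

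> **Algorithm 1: Probe$(\Sigma)$**
>
> 1. Write $\Sigma=\sum_{k=1}^d\sigma_kb_kb_k^\top$ with orthonormal $b_k$.
> 2. For each $k$, play $b_k/L$ for $\lceil\sigma_k\rceil$ rounds. Let $\bar y_k^i$ be the average reward of objective $i$ in these rounds.
> 3. Return the estimates $L\sum_k\bar y_k^ib_k$ for $i\in[m]$.

**Repaying.** With changing arm sets, an error $\Delta$ in the direction of $\theta^1$ moves the chosen arm by about $H_t\Delta$, where $H_t$ is the Hessian of $h_t$. An adversary can choose $H_t$ after the agent has explored, and so aim at the directions that were measured worst.

Algorithm 2 therefore measures the error *after* each phase, in the directions that turned out to matter. It cancels that error during the next phase. The phases shrink geometrically, so the last unpaid error is small.

> **Algorithm 2: Lean and Repay (LAR)**
>
> **Require:** $L$, $T$, $\delta\in(0,1)$. Set $\ell=\ln(4mdT/\delta)$ and $\beta=2L^2\sqrt{2\ell}$.
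>
> 1. Let $\hat\theta^1,\dots,\hat\theta^m$ be the output of Probe$(\ell\sqrt T\,I)$. Set $u=\hat\theta^1/\|\hat\theta^1\|$ and $\hat g^i=P_u\hat\theta^i$.
> 2. Find $B\le2\Psi_T(\hat g)$ that is feasible for $\hat g$, with a solution $(\Sigma,z)$ of (3). Replace $z$ by $P_uz$. Set $N=\lceil2L^2B\rceil$ and $q_0=0$.
> 3. For $j=1,2,\dots$, while the number $r$ of remaining rounds is at least $4N$:
>    - Set $n_j=\lfloor r/2\rfloor$ and $v_j=\beta z+q_{j-1}/n_j$.
>    - *Phase $j$.* For $n_j$ rounds, play $x_t=\arg\max_{x\in\mathcal D_t}\langle u+H_t^+v_j,x\rangle$, where $H_t=\nabla^2h_t(u)$.
>    - Let $\bar H_j$ be the average of these matrices $H_t$.
>    - Let $\tilde\theta_j$ be the estimate of $\theta^1$ from Probe$(\bar H_j\Sigma\bar H_j+(B/d)I)$.
>    - Set $q_j=n_j\bar H_j\tilde\theta_j/\|\hat\theta^1\|$.
> 4. Play arbitrary arms in the remaining rounds.

The algorithm stops when $T$ rounds are used, and it plays arbitrarily if $\hat\theta^1=0$.

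**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, LAR satisfies*
$$R(T)\le C\,\Psi_T(g)\ln(4mdT/\delta).$$

**Remark 1.** LAR needs no information about the trade-offs among the objectives. It solves one convex program. In each round of a phase, it evaluates one Hessian and maximizes one linear function over $\mathcal D_t$.

## Lower Bound

The next theorem shows that $\Psi_T$ is the right value near every instance.

**Theorem 2.** *Let $\mathcal D_t=\mathcal D$ be a fixed $L$-curved set, let $\theta^1,\dots,\theta^m$ satisfy Assumption 1(i), and let $p\in(0,1)$. Draw $\xi\sim\mathcal N(0,T^{-1/2}I)$, and consider the instance $(\theta^1+\xi,\theta^2,\dots,\theta^m)$ with independent standard Gaussian noises. There is $c=c(L,p)>0$ such that, if $T\ge d^2/c$, every algorithm satisfies*
$$\mathbb P\big(R(T)\ge c\,\Psi_T(g)\big)\ge1-p.$$
*This holds even if the algorithm knows everything except $\xi$.*

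**Remark 2.** The perturbation has norm about $\sqrt d\,T^{-1/4}$. By Lemma 3 below, a perturbation of this size changes $\Psi_T$ by at most a constant factor. Theorems 1 and 2 therefore match on the perturbed instance, up to the logarithm.

We now estimate $\Psi_T$. If all $g^i$ vanish, then $\Psi_T(g)=d\sqrt T$. Otherwise, let $k$ be the dimension of their span, and let $\gamma$ and $\Gamma$ be the smallest and largest norms of the nonzero $g^i$. Define the *margin*
$$\kappa=\operatorname{dist}\Big(0,\ \operatorname{conv}\{g^i/\|g^i\|:g^i\ne0\}\Big).$$
We say that the instance has a *conflict* if $\kappa=0$. Equivalently, the nonzero $g^i$ lie in no open half-space through the origin.

**Proposition 2.** *If some $g^i\ne0$, then, with $1/0=\infty$,*
$$\min\Big\{\frac{\sqrt T}{2\kappa},\Big(\frac{\gamma T}2\Big)^{2/3}\Big\}\le\Psi_T(g)\le d\sqrt T+\min\Big\{\frac{\sqrt{2kT}}\kappa,\ (2k)^{1/3}(\Gamma T)^{2/3}\Big\}.$$

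**Corollary 1.** *Suppose that Assumption 1 holds, and fix $\delta<1/2$.*

*(a) Fix the objectives and a curved arm set, and let $T\to\infty$. The local rate, in the sense of Theorems 1 and 2, is $\widetilde\Theta(T^{2/3})$ if there is a conflict and $\widetilde\Theta(\sqrt T)$ if there is none.*

*(b) Let $T\ge Cd^2$. The best bound on $R(T)$ that an algorithm can guarantee with probability $1-\delta$ on all instances is $\widetilde\Theta(d\sqrt T)$ for $m=2$. For $m\ge3$, it is $\widetilde\Theta(d\sqrt T+\min\{m,d\}^{1/3}T^{2/3})$.*

## Random Objectives

A conflict requires a linear dependence among the nonzero $g^i$, so a generic instance with $m\le d$ has none. For random objectives, the single-objective rate survives twice as long, including its dependence on $d$.

**Theorem 3.** *Fix $\alpha>0$ with $\alpha\ne2$, and $p\in(0,1)$. Let $m=\lceil\alpha d\rceil$, and draw $\theta^1,\dots,\theta^m$ independently from $\mathcal N(0,I/d)$. Let the arm set be a fixed $L$-curved set, and let the noises be independent standard Gaussians. Put*
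$$\Phi=\begin{cases}d\sqrt T,&\alpha<2,\\ d\sqrt T+d^{1/3}T^{2/3},&\alpha>2.\end{cases}$$
*There are $c,C>0$, depending only on $(\alpha,L,p)$, such that the following hold for $d\ge C$ and $T\ge Cd^2$.*

*(a) LAR with $\delta=p/2$ has $R(T)\le C\,\Phi\ln T$ with probability at least $1-p$.*

*(b) Every algorithm has $R(T)\ge c\,\Phi$ with probability at least $1-p$.*

**Remark 3.** The probabilities include the draw of the objectives. Thus the regret above the threshold is that of a typical instance. The two values of $\Phi$ differ in order once $T\gg d^4$.

## Further Discussion

**Which conflicts matter.** The parameter $\lambda$ measures how strongly a lower objective opposes the higher ones. On a curved set, this opposition is unbounded but can be harmless. What matters is whether the lower objectives oppose *each other*, and Proposition 2 measures this by $1/\kappa$. Their order is irrelevant.

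**Protecting the first objective.** For $a\ge1$, apply Theorems 1 and 2 with $\theta^i/a$ in place of $\theta^i$ for all $i\ge2$. Rescaling the rewards preserves the noise assumption, and in Theorem 2 the agent can simulate these rewards. So the best local bound on $\max\{R^1,\max_{i\ge2}R^i/a\}$ is $\widetilde\Theta(\Psi_T(g/a))$.

For a fixed instance with a conflict and $a\le T^{1/4}$, Proposition 2 shows that this is $\widetilde\Theta((T/a)^{2/3})$. In particular, keeping $R^1(T)=\widetilde O(\sqrt T)$ near such an instance costs $\widetilde\Theta(T^{3/4})$ on some lower objective.

**Expected regret.** Like Xue et al. (2025a), we bound the realized regret. Its expectation can be far smaller. On a fixed curved set, run Probe$(\sqrt T I)$ and commit to $\nabla h(\hat\theta^1)$. The estimate is unbiased, with mean squared error at most $L^2d/\sqrt T$. Lemma 1(a) then gives $\mathbb ER^i(T)=O(d\sqrt T)$ for every $i$. Under a conflict, this reflects cancellation between runs, while Theorem 2 shows that a typical run fails some objective.

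**The lower bound on $\|\theta^1\|$.** Some such assumption is needed for $m\ge3$. On the ball, take a unit vector $v$, with $\theta^1=\pm\varepsilon v$ and $\theta^2=-\theta^3=v$. Then $R(T)\ge|\pm T-\sum_t\langle v,x_t\rangle|$. As $\varepsilon\to0$, the two signs become indistinguishable. For one of them, $R(T)\ge T$ with probability at least $1/2-o(1)$.

## Conclusion and Future Work

Under Assumption 1, the program (3) gives the local minimax regret of lexicographic linear bandits up to a logarithmic factor. Lower objectives preserve the $\sqrt T$ rate exactly when they have no conflict among themselves. For Gaussian objectives, the transition occurs at $m=2d$.

Three questions remain open: removing the logarithmic gap, finding the regret in the window around $m=2d$, and treating arm sets with both flat and curved parts.

## Appendix A: Auxiliary Lemmas and Proof of Proposition 1

We use the convention $\nabla h(0)=0$.

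**Lemma 1.** *Let $\mathcal D$ be $L$-curved, let $1/(2L)\le\|u\|\le2L$, and let $H=\nabla^2h(u)$. Then $H$ has range $u^\perp$ and $\|H\|,\|H^+\|\le C$. Moreover:*

*(a) For all $v$, we have $\|\nabla h(u+v)-\nabla h(u)\|\le C\|v\|$ and $\|\nabla h(u+v)-\nabla h(u)-Hv\|\le C\|v\|^2$.*

*(b) For all $x\in\mathcal D$, we have $\|x-\nabla h(u)\|^2\le C\langle u,\nabla h(u)-x\rangle$.*

*Proof.* The claims about $H$ follow from the homogeneity of $h$. Homogeneity also bounds $\nabla^2h$ and $\nabla^3h$ outside the ball of radius $1/(4L)$. Taylor's theorem then gives (a) for $\|v\|\le1/(4L)$. For larger $v$, (a) holds because $\mathcal D\subseteq\mathbb B$.

For (b), the optimality of $\nabla h(u+v)$ and of $\nabla h(u)$, together with (a), gives
$$\langle u+v,x\rangle\le\langle u+v,\nabla h(u+v)\rangle\le\langle u+v,\nabla h(u)\rangle+C\|v\|^2.$$
Take $v=(x-\nabla h(u))/(2C)$ and rearrange. ∎

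**Lemma 2.** *Let $\Sigma,\Sigma'\succ0$.*

*(a) If $\Sigma'\succeq A^\top\Sigma A$, then $\|A^\top b\|_{\Sigma'^{-1}}\le\|b\|_{\Sigma^{-1}}$ for all $b$.*

*(b) If $b_1,\dots,b_s$ are orthonormal, then $\sum_j\|b_j\|_{\Sigma^{-1}}^2\ge s^2/\operatorname{tr}\Sigma$.*

*Proof.* For every $a$, we have $\langle A^\top b,a\rangle\le\|b\|_{\Sigma^{-1}}\|Aa\|_\Sigma\le\|b\|_{\Sigma^{-1}}\|a\|_{\Sigma'}$. This gives (a). For (b), apply Cauchy–Schwarz to $s\le\sum_j\|b_j\|_{\Sigma^{-1}}\|b_j\|_\Sigma$. ∎

**Lemma 3.** *If $K\ge1$ and $\|\tilde g^i-g^i\|^2\le Kd/\sqrt T$ for all $i$, then $\Psi_T(\tilde g)\le3\sqrt K\,\Psi_T(g)$.*

*Proof.* Let $B$ be feasible for $g$, with solution $(\Sigma,z)$. Since $B\ge d\sqrt T$, both $d/\sqrt T$ and $d/B$ are at most $B/T$. The matrix $\Sigma'=\Sigma+(B/d)I$ has trace at most $2B$, and
$$\|\tilde g^i\|_{\Sigma'^{-1}}\le\|g^i\|_{\Sigma^{-1}}+\sqrt K\,\frac BT\le\langle\tilde g^i,z\rangle+(1+2\sqrt K)\frac BT.$$
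So $3\sqrt KB$ is feasible for $\tilde g$. ∎

To apply Lemma 3, we use the elementary bound $\|P_a-P_b\|\le4\|a-b\|/\|b\|$.

**Proof of Proposition 1.** Take the smallest $i$ with $g^i\ne0$, and let $H=\nabla^2h_t(\theta^1)$. By Lemma 1(a), the arm $x=\nabla h_t(\theta^1+sg^i)$ equals $x_t^*+sHg^i+O(s^2)$. Every $\theta^j$ with $j<i$ is a multiple of $\theta^1$, hence orthogonal to $Hg^i$. So the maximum in (2) is $O(s^2)$. The left side of (2) is $s\langle g^i,Hg^i\rangle+O(s^2)$, and $\langle g^i,Hg^i\rangle>0$. Let $s\downarrow0$. ∎

## Appendix B: Proof of Theorem 1

Write $\Psi=\Psi_T(g)$. Each round costs at most $2L$ in every objective, so we may assume $\ell\Psi\le T/(8L^4)$. Step 1 of LAR then takes at most $2\ell d\sqrt T<T$ rounds, and $d/\sqrt T\le1/(8L^4)$.

**Schedule.** Each probe in Step 3 takes at most $(L^2+1)B+d\le N$ rounds. Suppose an iteration starts with $r\ge4N$ rounds remaining and ends with $r'$ remaining. Then $r/4\le r'\le r/2$. Hence the number $J$ of phases and their lengths satisfy
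$$J\le\log_2T,\qquad n_j\le6n_{j+1}\ \ (j<J),\qquad n_J\le8N.\tag{4}$$

**Concentration.** Consider a call to Probe$(\Sigma_0)$ and a vector $b$ determined before the call. The estimation error of any objective, paired with $b$, is a weighted sum of the noises. It is sub-Gaussian with variance proxy at most $L^2\|b\|_{\Sigma_0^{-1}}^2$. So its absolute value is at most $L\sqrt{2\ell}\,\|b\|_{\Sigma_0^{-1}}$, except with probability $2e^{-\ell}$.

In Step 1, apply this to all coordinate vectors and all objectives. In Step 3, apply it to the first objective, with the coordinate vectors and the vectors $\bar H_j\hat g^i$. There are at most $2mdT$ such events, so all of them hold with probability at least $1-\delta$. Using $d^2/B\le B/T$ and Lemma 2(a), we then have, for all $i$ and $j$,
$$\|\hat\theta^i-\theta^i\|^2\le\frac{2L^2d}{\sqrt T},\qquad\|\tilde\theta_j-\theta^1\|^2\le\frac{2L^2\ell B}T,\tag{5}$$
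$$|\langle\bar H_j\hat g^i,\tilde\theta_j-\theta^1\rangle|\le L\sqrt{2\ell}\,\|\hat g^i\|_{\Sigma^{-1}}.\tag{6}$$

By (5), $\|\hat\theta^1\|\ge1/(2L)$ and $\|\hat g^i-g^i\|^2\le Cd/\sqrt T$. Lemma 3 gives $B\le C\Psi$. Put $\varepsilon^2=\ell B/T$, so that $d/\sqrt T\le\varepsilon^2\le C$.

**One round.** Define
$$\Delta=\frac{\theta^1}{\|\hat\theta^1\|}-u,\qquad\tilde\Delta_j=\frac{\tilde\theta_j}{\|\hat\theta^1\|}-u.$$
Both have norm $O(\varepsilon)$ by (5). Since $\bar H_ju=0$, we have $q_j=n_j\bar H_j\tilde\Delta_j$. Thus $v_j\in u^\perp$, and $\|v_j\|=O(\varepsilon)$ by (3) and (4).

In a round of phase $j$, we have $x_t^*=\nabla h_t(u+\Delta)$ and $x_t=\nabla h_t(u+H_t^+v_j)$. By Lemma 1(a),
$$x_t^*-x_t=H_t\Delta-v_j+O(\varepsilon^2).$$
The vector $H_t\Delta-v_j$ lies in $u^\perp$ and has norm $O(\varepsilon)$. Also $\|\theta^i-\hat\theta^i\|=O(\varepsilon)$. Therefore, for every $i\in[m]$,
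$$\langle\theta^i,x_t^*-x_t\rangle=\langle\hat g^i,H_t\Delta-v_j\rangle+O(\varepsilon^2).$$

**Summation.** If $J\ge1$, the main terms over all phases add up to
$$\sum_{j=1}^J\big\langle\hat g^i,\ n_j\bar H_j\Delta-n_j\beta z-q_{j-1}\big\rangle=\sum_{j=1}^Jn_j\Big(\langle\hat g^i,\bar H_j(\Delta-\tilde\Delta_j)\rangle-\beta\langle\hat g^i,z\rangle\Big)+\langle\hat g^i,q_J\rangle.$$
By (6), the bound $\|\hat\theta^1\|\ge1/(2L)$, and (3),
$$\langle\hat g^i,\bar H_j(\Delta-\tilde\Delta_j)\rangle\le\beta\|\hat g^i\|_{\Sigma^{-1}}\le\beta\langle\hat g^i,z\rangle+\beta B/T.$$
By (4), $\|q_J\|\le CN\varepsilon\le CB$. The regret of all phases is therefore at most $\beta B+CB+CT\varepsilon^2=O(\ell B)$.

There are at most $2\ell d\sqrt T+NJ+4N=O(\ell B)$ other rounds. Since $B\le C\Psi$, the theorem follows. ∎

## Appendix C: Proof of Theorem 2

Here constants may depend on $L$ and $p$, but not on $c\le1$. The idea is to extract a solution of (3) from any algorithm with small regret.

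Write $\Psi=\Psi_T(g)$, $\rho=c\Psi$ and $B=\rho+d\sqrt T$. Suppose that $\mathbb P(R(T)<\rho)>p$. By Markov's inequality, the event
$$S=\Big\{R(T)<\rho,\ \ \|\xi\|^2\le\frac{2d}{p\sqrt T}\Big\}$$
has probability greater than $p/2$. Since $d/\sqrt T\le\sqrt c$, we may take $c$ small enough that $\|\xi\|\le1/(2L)$ on $S$.

Fix a complete history, including the algorithm's internal randomness, under which $S$ has conditional probability greater than $p/2$. From now on, all probabilities are conditional on this history. The arms $x_t$ are now fixed. By Bayes' rule, $\xi$ is Gaussian with covariance $W^{-1}$, where
$$W=\sqrt T\,I+\sum_{t=1}^Tx_tx_t^\top.$$

Let $x_0=\nabla h(\theta^1)$, $H=\nabla^2h(\theta^1)$, $x^*=\nabla h(\theta^1+\xi)$ and $\bar x=\frac1T\sum_tx_t$. Define the Gaussian vector
$$w=P_{\theta^1}(\bar x-x_0)-H\xi.$$

**Step 1: consequences of small regret.** On $S$, Lemma 1(b) gives $\sum_t\|x_t-x^*\|^2\le C\rho$, and hence $\|\bar x-x^*\|^2\le C\rho/T$. Lemma 1(a) gives $\|x^*-x_0\|^2\le Cd/\sqrt T$. Therefore
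$$\sum_t\|x_t-x_0\|^2\le CB.\tag{7}$$
This inequality does not involve $\xi$, so it holds for our fixed history.

Again by Lemma 1(a), on $S$ we have
$$\|w-P_{\theta^1}(\bar x-x^*)\|\le Cd/\sqrt T\le CB/T.\tag{8}$$
It follows that, on $S$,
$$\|w\|^2\le C(\rho+d^2)/T\le CB/T.\tag{9}$$

On $S$ we also have
$$|\langle\theta^1,\bar x-x^*\rangle|\le\frac{R^1(T)}T+\|\xi\|\,\|\bar x-x^*\|\le\frac{CB}T.$$
For $i\ge2$, the vector $\theta^i-g^i$ is a bounded multiple of $\theta^1$, and $\langle\theta^i,\bar x-x^*\rangle=-R^i(T)/T\ge-\rho/T$. Combining these facts with (8) gives a constant $C_1$ such that, on $S$,
$$\langle g^i,w\rangle\ge-C_1B/T\quad\text{for all }i.\tag{10}$$

**Step 2: a design.** Because $L^{-1}\mathbb B\subseteq\mathcal D$, we have $\langle\theta^1,x_0\rangle\ge\|\theta^1\|/L$. Define
$$M=H^+\Big(I-\frac{x_0(\theta^1)^\top}{\langle\theta^1,x_0\rangle}\Big),\qquad\Sigma=I+MWM^\top.$$
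Then $\|M\|\le C$ and $Mx_0=0$. Moreover, $MHb=b$ for every $b\perp\theta^1$. By (7),
$$\operatorname{tr}\Sigma\le d+Cd\sqrt T+\sum_t\|M(x_t-x_0)\|^2\le CB.$$
For $b\perp\theta^1$, the variable $\langle b,w\rangle$ has standard deviation $\|Hb\|_{W^{-1}}$. By Lemma 2(a) with $A=M^\top$, this is at least $\|b\|_{\Sigma^{-1}}$.

A Gaussian variable with standard deviation $\sigma>0$ lies within $p\sigma/4$ of a given point with probability at most $p/4$. Since $\mathbb P(S)>p/2$, we obtain
$$\mathbb E\big[\,|\langle b,w\rangle-a|\ \big|\ S\,\big]\ge\frac p8\|b\|_{\Sigma^{-1}}\quad\text{for all }b\perp\theta^1\text{ and }a\in\mathbb R.\tag{11}$$

**Step 3: a shift.** Let $z=(8/p)\,\mathbb E[w\mid S]$. By (9) and Jensen's inequality, $\|z\|^2\le CB/T$. Apply (11) with $b=g^i$ and $a=-C_1B/T$. By (10), the absolute value can be dropped, so
$$\|g^i\|_{\Sigma^{-1}}\le\langle g^i,z\rangle+CB/T.$$
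Thus $(\Sigma,z)$ shows that $CB$ is feasible, and
$$\Psi\le C(\rho+d\sqrt T).\tag{12}$$

**Step 4: removing the term $d\sqrt T$.** Apply (11) with $a=0$ to an orthonormal basis of $(\theta^1)^\perp$, square, and sum. Jensen's inequality and Lemma 2(b) give
$$\mathbb E[\|w\|^2\mid S]\ge\frac{(p/8)^2(d-1)^2}{\operatorname{tr}\Sigma}.$$
With (9), this yields $d^2T\le C_2(\rho+d\sqrt T)(\rho+d^2)$ for a constant $C_2$. If $\rho\le d\sqrt T$, then
$$d\sqrt T\le2C_2(\rho+d^2)\le2C_2\rho+2C_2\sqrt c\;d\sqrt T.$$
For small $c$, this implies $d\sqrt T\le4C_2\rho$. So $d\sqrt T\le C\rho$ in every case. Now (12) gives $\Psi\le C\rho=Cc\Psi$, which is false for small $c$. ∎

## Appendix D: Proofs of Proposition 2 and Corollary 1

**Proof of Proposition 2.** Let $a$ be the point of norm $\kappa$ in the convex hull that defines $\kappa$. Then $\langle g^i,a\rangle\ge\kappa^2\|g^i\|$ for all $i$.

For the upper bound, let $B\ge d\sqrt T$ and let $\Pi$ project onto the span of the $g^i$. The matrix $\Sigma=\frac B{2k}\Pi+\frac B{2d}I$ has trace $B$, and $\|g^i\|_{\Sigma^{-1}}\le\|g^i\|\sqrt{2k/B}$. The choice $z=0$ satisfies (3) once $B\ge(2k)^{1/3}(\Gamma T)^{2/3}$. If $\kappa>0$, the choice $z=\sqrt{B/T}\,a/\kappa$ satisfies (3) once $B\ge\sqrt{2kT}/\kappa$.

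For the lower bound, let $B$ be feasible. Then $\|g^i\|_{\Sigma^{-1}}\ge\|g^i\|/\sqrt B$. Divide the constraint of each nonzero $g^i$ by $\|g^i\|$, and average with the convex weights that represent $a$. This gives
$$B^{-1/2}\le\kappa\sqrt{B/T}+\frac B{\gamma T}.$$
One of the two terms on the right is at least $B^{-1/2}/2$, which proves the claim. ∎

**Proof of Corollary 1.** Part (a) follows from Theorems 1 and 2, Proposition 2, and $\Psi_T\ge d\sqrt T$.

The upper bounds in (b) follow from Theorem 1 and Proposition 2. Indeed, $k\le\min\{m,d\}$ always holds, and $k=\kappa=1$ when $m=2$ and $g^2\ne0$.

For the lower bounds, take the unit ball and the standard basis $e_1,\dots,e_d$. Let $\theta^1=e_d$ and $s=\min\{\lfloor(m-1)/2\rfloor,d-1\}$. Let the other objectives be $\pm e_1,\dots,\pm e_s$, padded with zero vectors. Adding the constraints for $e_j$ and $-e_j$ gives $\|e_j\|_{\Sigma^{-1}}\le B/T$. Lemma 2(b) then yields
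$$\Psi_T(g)\ge\max\{d\sqrt T,\ s^{1/3}T^{2/3}\}.$$
For $m\ge3$, we have $s\ge\min\{m,d\}/4$.

Apply Theorem 2 with $p=1/4$. For $T\ge Cd^2$, we have $\|\xi\|\le1/2$ with probability at least $3/4$, and then the perturbed instance satisfies Assumption 1. Hence some such instance has $R(T)\ge c\Psi_T(g)$ with probability at least $1/2$. ∎

## Appendix E: Proof of Theorem 3

We use two classical results. Let $G$ be an $n\times n'$ matrix with independent standard Gaussian entries.

- **Gordon (1988), with Gaussian concentration.** Let $U$ be a nonempty closed subset of the unit sphere of $\mathbb R^{n'}$, and let $Z\sim\mathcal N(0,I_{n'})$. With probability at least $1-e^{-t^2/2}$,
$$\min_{w\in U}\|Gw\|\ge\sqrt{n-1}-\mathbb E\max_{w\in U}\langle Z,w\rangle-t.$$
- **Wendel (1962).** The columns of $G$ lie in a common open half-space through the origin with probability $\mathbb P(\mathrm{Bin}(n'-1,1/2)\le n-1)$.

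Below, "with high probability" means with probability tending to one as $d\to\infty$, uniformly in $T$. Constants may depend on $\alpha$.

By chi-square concentration, all $\|\theta^i\|$ lie in $[1/2,2]$ with high probability, so Assumption 1 holds. Given $\theta^1$, write the vectors $\sqrt d\,g^2,\dots,\sqrt d\,g^m$ in an orthonormal basis of $(\theta^1)^\perp$. They form the columns of a standard Gaussian $(d-1)\times(m-1)$ matrix $G$. We first show that $\Psi_T(g)=\Theta(\Phi)$ with high probability.

**The case $\alpha<2$.** Let $U$ be the set of nonnegative unit vectors. Then
$$\mathbb E\max_{w\in U}\langle Z,w\rangle\le\mathbb E\|Z_+\|\le\sqrt{\alpha d/2}.$$
By Gordon's bound, with high probability $\|Gw\|\ge c_1\sqrt d\,\|w\|$ for all $w\ge0$, where $c_1=(1-\sqrt{\alpha/2})/2$. Since $\|g^i\|\le2$, any convex weights $a=(a_i)_{i\ge2}$ satisfy
$$\Big\|\sum_{i\ge2}a_i\frac{g^i}{\|g^i\|}\Big\|\ge\frac{c_1\|a\|}2\ge\frac{c_1}{2\sqrt m}.$$
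So $\kappa=\Omega(d^{-1/2})$, and Proposition 2 gives $\Psi_T(g)=O(d\sqrt T)$. The reverse bound holds by definition.

**The case $\alpha>2$.** Proposition 2 gives $\Psi_T(g)=O(\Phi)$. For the reverse bound, let $s=\lfloor\tau d\rfloor$, where $\tau\le\min\{1/25,(\alpha-2)/2\}$ is a small positive constant. There are at most $(e\alpha/\tau)^{\tau d}$ sets of $s$ columns. For each such set and large $d$:

- By Wendel's formula and Hoeffding's inequality, the other $m-1-s$ columns lie in an open half-space with probability at most $e^{-(\alpha-2)^2d/(8\alpha)}$.
- By Gordon's bound with $t=\sqrt d/4$, the $s$ columns have least singular value below $\sqrt d/2$ with probability at most $e^{-d/32}$.

For small enough $\tau$, a union bound shows that, with high probability, neither event occurs for any set.

Now let $B$ be feasible, with solution $(\Sigma,z)$. Since the first event never occurs, there is a set $\mathcal I\subseteq\{2,\dots,m\}$ of $s$ indices with $\langle g^i,z\rangle\le0$. For these indices, (3) gives $\|g^i\|_{\Sigma^{-1}}\le B/T$. Since the second event never occurs, $\sum_{i\in\mathcal I}g^i(g^i)^\top\succeq\Pi/4$ for a projection $\Pi$ of rank $s$. By Lemma 2(b),
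$$\frac{sB^2}{T^2}\ge\sum_{i\in\mathcal I}\|g^i\|_{\Sigma^{-1}}^2\ge\frac14\operatorname{tr}(\Sigma^{-1}\Pi)\ge\frac{s^2}{4B}.$$
Hence $B\ge(s/4)^{1/3}T^{2/3}$, and $\Psi_T(g)=\Omega(\Phi)$.

**From $\Psi_T$ to regret.** Part (a) now follows from Theorem 1, because $md=O(T)$.

For part (b), write $\theta^1=\theta_0+\xi$ with independent vectors
$$\theta_0\sim\mathcal N\big(0,(d^{-1}-T^{-1/2})I\big),\qquad\xi\sim\mathcal N(0,T^{-1/2}I).$$
For $T\ge16d^2$, we have $\|\theta_0\|\in[1/2,2]$ with high probability. The estimates above used $\theta^1$ only through its norm and its independence from the other objectives. So they also hold for the instance $(\theta_0,\theta^2,\dots,\theta^m)$. Condition on this instance and apply Theorem 2 with $p/2$ in place of $p$. ∎
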